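# Exact order of convergence of cyclic coordinate descent in fixed-head hydrothermal problems with commensurable efficiencies

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how fast a hydrothermal system is optimized by rescheduling its $m\ge2$ hydro-plants one at a time. The plants have fixed head, no hydraulic coupling, one volume constraint each and time-dependent power limits. The thermal cost is smooth, increasing and strongly convex on a fixed operating range. Suppose that the discharge curves are convex and piecewise linear, and that within each plant the ratios of the slopes are powers of a fixed number, as for pumped-storage plants with a common round-trip efficiency. We prove that the worst-case cost error after $k$ sweeps has exact order $\min\{1,(\sqrt m/k)^{4/3},(m/k)^2\}$, and that the whole sequence of schedules converges to a global optimum, unique or not. The classical bound is $m/k$. For arbitrary convex discharge curves, rounding the slopes gives accuracy $\varepsilon$ in $O(\sqrt m/\varepsilon)$ sweeps, whereas the unrounded method can need order $m/\varepsilon$ when $m$ is large and $m\varepsilon$ is small.

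**Keywords** Hydrothermal coordination · Pumped storage · Coordinate descent · Worst-case complexity · Load balancing

## 1 Introduction

This paper studies the algorithm that schedules a hydrothermal system by optimizing each hydro-plant in turn. One pass through the $m$ plants will be called a *sweep*.

Bayón, Grau, Ruiz and Suárez [1], continuing [2], developed this algorithm for pumped-storage plants, whose Lagrangian has a corner at zero discharge. Their convergence theorem gives subsequences tending to fixed points, with no rate. In their experiments, doubling the number of plants doubled the number of sweeps. Removing strict concavity from the pumping zone slowed the method and gave different schedules for identical plants. Three questions arise. Does the whole sequence converge when the optimum is not unique? How fast does it converge? How does the work grow with $m$? The same questions concern load balancing by local adjustment [3] and the valley-filling problem for electric vehicles [4], which correspond to plants with linear characteristics.

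The theory of coordinate descent offers two kinds of answer. The first is linear convergence under an error bound or a growth condition [5, 6], recently sharpened in [7, 8]; see also [9] for submodular problems. Here the constants depend on the instance or on the dimension, and give no control as the time mesh is refined. The second is a dimension-free bound of order $1/k$ [10–12]. For our problem this argument gives a cost error $O(m/k)$, as we recall in Proposition 2.

We find the true order for uncoupled fixed-head plants with *commensurable* efficiencies (Definition 1) and a fixed thermal operating range. It is

$$\mathcal R(m,k)=\min\Big\{1,\ \Big(\frac{\sqrt m}{k}\Big)^{4/3},\ \Big(\frac mk\Big)^2\Big\}.$$

Theorem 1 gives the upper bound and the convergence of the whole sequence. Theorem 3 gives the matching lower bound for every $m\ge2$ and $k\ge1$, using time-dependent power limits. Thus a fixed small accuracy costs order $\sqrt m$ sweeps in the worst case, and the error eventually decays like $k^{-2}$ without any acceleration.

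Three further results concern fixed-head systems outside this class.

- If the thermal cost is quadratic and each plant has finitely many arbitrary efficiencies, the rate $O(k^{-2})$ holds for almost all volumes, with a constant that is no longer uniform (Theorem 2).
- For quadratic discharge curves, the classical bound $m/k$ is attained when $m$ is large and $k\ge m^2$ (Theorem 4).
- Any convex curves can be rounded so that $O(\sqrt m/\varepsilon)$ sweeps give accuracy $\varepsilon$ (Corollary 1).

Adding corners to the Lagrangian can therefore speed up the algorithm. These results describe the cyclic method, and we do not claim that it outperforms randomized or accelerated ones.

The proof splits the cost into a family of costs, indexed by a circle, all of which decrease at every step. For linear plants, simultaneous optimality for all convex costs is classical [13, 3]. A second decreasing quantity, the one-dimensional form of the Monge–Ampère energy [14], produces the factor $\sqrt m$. The lower bounds build on the complex eigenvector construction of Sun and Ye [15]. Rounding to a geometric progression was used for generalized flows by Tardos and Wayne [16].

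## 2 Statement of the problem

Time is scaled to $[0,1]$, and statements about $t$ hold almost everywhere. The thermal plants are replaced by their equivalent. Its cost $\Psi$ is of class $C^3$ on a compact interval $I$, with $\Psi'>0$ and $\Psi''>0$.

The $i$-th hydro-plant produces the power $x_i(t)\in[H_{i\min}(t),H_{i\max}(t)]$, which is negative when it pumps. It discharges water at the rate $\dot z_i=Q_i(t,x_i)$. Between the limits, $Q_i(t,\cdot)$ is continuous and convex, with slopes lying between two positive constants. These data and the demand $P_d$ are bounded and measurable in $t$. Outside the limits we put $Q_i=+\infty$.

We assume that the thermal equivalent can always cover the remaining demand:

$$p(t):=P_d(t)-\sum_{i=1}^m x_i(t)\in I\quad\text{whenever all the }x_i(t)\text{ respect their limits.}\tag{1}$$

In particular, $\sum_i(H_{i\max}(t)-H_{i\min}(t))\le|I|$. The problem is to minimize

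$$J(\mathbf x)=\int_0^1\Psi(p(t))\,dt\quad\text{over}\quad\Theta=\Big\{\mathbf x:\int_0^1Q_i(t,x_i(t))\,dt=b_i,\ i=1,\dots,m\Big\},\tag{2}$$

where the schedules are measurable and $\Theta$ is assumed nonempty. Discretized problems are the case of piecewise constant data.

**Definition 1** Let $q=e^a$ with $0<a\le1$. The system is *$q$-commensurable* if there are constants $\gamma_i>0$ such that every $Q_i(t,\cdot)$ is piecewise linear with all its slopes in $\gamma_iq^{\mathbb Z}$. It is *linear* if the only slope of $Q_i$ is $\gamma_i$.

The corners may move arbitrarily with $t$. A linear system is $q$-commensurable for every $q$. A pumped-storage plant with round-trip efficiency $\eta<1$ has slopes $\gamma_i$ and $\eta\gamma_i$. Hence any collection of linear plants and pumped-storage plants with a common $\eta$ is commensurable, $q$ being a root of $1/\eta$.

We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $\Psi$ and $I$, and $A\lesssim_qB$ if $c$ may also depend on $q$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

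## 3 Minimum condition

**Proposition 1** *Problem (2) has a solution. If all plants except the $i$-th are fixed, there is a unique optimal $x_i$. Among the schedules discharging $b_i$, it is characterized by the existence of a constant $C>0$ with*

$$\Psi'(p(t))\in C\,\partial Q_i(t,x_i(t)).\tag{3}$$

*Proof* Replace the equalities in (2) by $\le b_i$. The relaxed problem is convex and its feasible set is weakly compact in $L^2$, so it has a solution. A plant with unused water could raise its output and lower the cost. Hence this solution belongs to $\Theta$.

Now fix the other plants. For $C>0$, let $x_C(t)$ be the unique pointwise minimizer of $\Psi(p)+CQ_i(t,x_i)$, which is characterized by (3). It depends continuously on $C$. It equals $H_{i\max}$ for small $C$ and $H_{i\min}$ for large $C$. Some $x_C$ therefore discharges exactly $b_i$. Integrating the pointwise inequality shows that any such $x_C$ is the unique optimum. □

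We shall repeatedly use the following form of the subgradient inequality. If $\pi$ is a bounded function with $\pi(t)\in C\,\partial Q_i(t,x_i(t))$, and $x_i$, $y_i$ discharge $b_i$, $b_i'$, then

$$\int_0^1\pi\,(y_i-x_i)\,dt\le C\,(b_i'-b_i).\tag{4}$$

We fix a solution $\mathbf x^*$, with thermal power $p^*$ and cost $J^*$. It satisfies (3) for every plant.

## 4 Definition of the descent algorithm

Start from any $\mathbf x^0\in\Theta$. Step $n$ replaces the schedule of one plant $i(n)$ by the optimum of Proposition 1, with coordination constant $C_n$. The $k$-th sweep consists of the steps $S_k=\{m(k-1)+1,\dots,mk\}$ and treats every plant once. The upper bounds allow the order to change between sweeps. The lower bounds use a fixed order.

Let $\mathbf x^n$ and $p_n$ be the schedule and the thermal power after step $n$. Put

$$\pi_n=\Psi'(p_n),\quad G_n=J(\mathbf x^n)-J^*,\quad D_n=G_{n-1}-G_n,\quad E_k=G_{mk}.$$

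The length of a step is $\ell_n=\|p_n-p_{n-1}\|_1=\|\mathbf x^n-\mathbf x^{n-1}\|_1$, where $\|\mathbf x\|_1=\sum_i\|x_i\|_{L^1}$. The next proposition is the standard analysis [10, 11] in our setting.

**Proposition 2** *We have $D_n\gtrsim\ell_n^2$. If $\mathbf y$ respects the power limits and discharges $\mathbf b'$, then*

$$J(\mathbf x^{mk})-J(\mathbf y)\le\sum_{n\in S_k}C_n\big(b'_{i(n)}-b_{i(n)}\big)+|I|\sum_{n\in S_k}\|\pi_n-\pi_{n-1}\|_1.\tag{5}$$

*Consequently,*

$$E_k\lesssim\sum_{n\in S_k}\ell_n,\qquad E_k^2\lesssim m\,(E_{k-1}-E_k).\tag{6}$$

*Proof* By (4), $\int\pi_n(p_{n-1}-p_n)\ge0$. Strong convexity then gives $D_n\gtrsim\|p_n-p_{n-1}\|_2^2\ge\ell_n^2$.

By convexity, the left side of (5) is at most $\sum_{n\in S_k}\int\pi_{mk}\,(y_{i(n)}-x^n_{i(n)})$. Replace $\pi_{mk}$ by $\pi_n$ in the $n$-th term and apply (4). By (1), the replacements change the total integrand by at most $|I|\max_{n\in S_k}|\pi_{mk}-\pi_n|$. This proves (5). Taking $\mathbf y=\mathbf x^*$ and using the Cauchy–Schwarz inequality gives (6). □

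Since $E_0\lesssim1$, the recurrence (6) yields the classical bound $E_k\lesssim m/k$.

## 5 Convergence of the algorithm

Up to and including Theorem 1, the system is $q$-commensurable. By changing the unit of water of each plant, we take $\gamma_i=1$.

Let $\xi=\log\Psi'$, and let $P$ be its inverse. Extend $P$ to a $C^2$ function on $\mathbb R$ that has positive derivative and is affine near $\pm\infty$. For $s$ in the circle $\mathbb T=\mathbb R/a\mathbb Z$, which has length $a$, define

$$\Psi_s(p)=\sum_{\zeta\in s+a\mathbb Z}e^\zeta\,(p-P(\zeta))_+,\qquad R_s(\pi)=\sum_{\zeta\in s+a\mathbb Z,\ e^\zeta\le\pi}e^\zeta.$$

The function $\Psi_s$ is convex, and $R_s(\Psi'(p))$ is its right derivative at $p\in I$. Since $\int_{\mathbb T}R_s(\pi)\,ds=\pi$, the function $\int_{\mathbb T}\Psi_s\,ds$ differs from $\Psi$ by a constant on $I$. Put

$$u_n(s)=\int_0^1\big[\Psi_s(p_n)-\Psi_s(p^*)\big]dt,\qquad v_n=u_{n-1}-u_n.$$

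Then $\int_{\mathbb T}u_n=G_n$ and $\int_{\mathbb T}v_n=D_n$. We first show that the algorithm is a descent method for all these costs at once.

**Lemma 1** *We have $u_{n-1}\ge u_n\ge0$ on $\mathbb T$.*

*Proof* On $(0,\infty)$ the function $R_s$ is positive and nondecreasing, and $R_s(q\pi)=qR_s(\pi)$. The finite endpoints of the interval $\partial Q_i(t,x)$ are powers of $q$. Therefore

$$\pi\in C\,\partial Q_i(t,x)\quad\Longrightarrow\quad R_s(\pi)\in R_s(C)\,\partial Q_i(t,x).\tag{7}$$

By convexity, (7) and (4), we get $v_n(s)\ge\int R_s(\pi_n)(x^n_{i(n)}-x^{n-1}_{i(n)})\ge0$. In the same way, $u_n(s)\ge\sum_i\int R_s(\Psi'(p^*))(x_i^*-x_i^n)\ge0$. □

Set $\sigma(\varepsilon)=\sqrt\varepsilon+\varepsilon/a$. Primes on $u_n$ and $v_n$ denote derivatives in $s$.

**Lemma 2** *The functions $u_n$ are Lipschitz, and for every $N\ge0$,*

$$\max_{\mathbb T}u_N\lesssim\sigma(G_N),\qquad\sum_{n>N}\int_{\mathbb T}(v_n')^2\,ds\lesssim\sigma(G_N).$$

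*Proof* Fix $p\in I$ and consider $\zeta\mapsto e^\zeta(p-P(\zeta))_+$. Its distributional second derivative consists of a positive point mass at $\xi(p)$ and the density $e^\zeta(p-P-2P'-P'')$ on $\zeta<\xi(p)$. This density has modulus $\lesssim e^{\zeta/2}$. Summing over $s+a\mathbb Z$ gives

$$\partial_s^2\Psi_s(p)\ge-M/a,$$

with a constant $M\lesssim1$ independent of $p$. Hence

$$\nu=\partial_s^2\int_0^1\Psi_s(p^*)\,dt+\frac Ma\,ds$$

is a positive measure on $\mathbb T$, of mass $M$, and $u_n''+\nu\ge0$ for every $n$.

It follows that $u_n''$ has total variation at most $2M$. As $u_n'$ has mean zero, $|u_n'|\le2M$. If $U=\max u_N$, then $u_N\ge U/2$ on an arc of length $\gtrsim\min\{a,U\}$. Thus $G_N\gtrsim\min\{aU,U^2\}$, which is the first assertion.

Now consider the energy

$$\mathcal E(u)=\int_{\mathbb T}u\,d\nu-\frac12\int_{\mathbb T}(u')^2ds.$$

Integration by parts and Lemma 1 give

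$$\mathcal E(u_n)=\frac12\int u_n\,d\nu+\frac12\int u_n\,d(\nu+u_n'')\ge0,$$

$$\mathcal E(u_{n-1})-\mathcal E(u_n)=\int v_n\,d(\nu+u_{n-1}'')+\frac12\int(v_n')^2\ge\frac12\int(v_n')^2.$$

Summing over $n>N$ and using $\mathcal E(u_N)\le MU$ proves the second assertion. □

Next we record which price levels a step passes through. Let $Z_n(t)$ be the interval with endpoints $\xi(p_{n-1}(t))$ and $\xi(p_n(t))$, open on the left and closed on the right. A *crossing* is a pair $(t,\zeta)$ with $\zeta\in Z_n(t)$, and its *phase* is $\zeta\bmod a$. It is *downward* if $p_n(t)<p_{n-1}(t)$, and *upward* otherwise. Define

$$\kappa_n(s)=\int_0^1\#\big(Z_n(t)\cap(s+a\mathbb Z)\big)\,dt.$$

Then $\int_{\mathbb T}\kappa_n=\int_0^1|Z_n(t)|\,dt\asymp\ell_n$.

**Lemma 3** *Let $0<\rho\le a/2$, and let $B_n\subset\mathbb T$ be the arc of radius $\rho$ centred at $\log C_n$. Then:*

(i) $u_{mk}(s)\lesssim\sum_{n\in S_k}\kappa_n(s)$ *for every $s$;*

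(ii) $\int_{\mathbb T\setminus B_n}\kappa_n\lesssim D_n/\rho$;

(iii) $\ell_n\lesssim D_n/\rho+\sqrt\rho\,\|v_n'\|_{L^2(\mathbb T)}$.

*Proof* (i) By (7), the proof of (5) applies with $\Psi_s$ and $R_s(\pi_n)$ in place of $\Psi$ and $\pi_n$. Take $\mathbf y=\mathbf x^*$ and note that $\|R_s(\pi_n)-R_s(\pi_{n-1})\|_1\lesssim\kappa_n(s)$.

(ii) Write $i=i(n)$ and consider the instants at which $x_i^n\ne x_i^{n-1}$. Let $\gamma(t)$ be the one-sided slope of $Q_i(t,\cdot)$ at $x_i^n(t)$, taken on the side of $x_i^{n-1}(t)$. Put

$$\tau(t)=\log(C_n\gamma(t))\in\log C_n+a\mathbb Z.$$

By (3), downward crossings satisfy $\zeta>\tau(t)$ and upward crossings satisfy $\zeta\le\tau(t)$. Since $\gamma(t)\in\partial Q_i(t,x_i^n(t))$, inequality (4) gives $\int e^\tau(p_{n-1}-p_n)\ge0$. Therefore

$$D_n\ge\int_0^1\!\!\int_{p_n(t)}^{p_{n-1}(t)}\big(\Psi'(r)-e^{\tau(t)}\big)\,dr\,dt\gtrsim\int_0^1\!\!\int_{Z_n(t)}\min\{1,|\zeta-\tau(t)|\}\,d\zeta\,dt.$$

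Call a crossing *near* if $|\zeta-\tau(t)|<\rho$, and *far* otherwise. Split $\kappa_n=\kappa_n^{\rm near}+\kappa_n^{\rm far}$ accordingly. The last inequality gives $\int_{\mathbb T}\kappa_n^{\rm far}\lesssim D_n/\rho$. Every near crossing has its phase in $B_n$, so (ii) follows.

(iii) Differentiating the series for $\Psi_s$ gives, for almost every $s$,

$$v_n(s)-v_n'(s)=\int_0^1\operatorname{sgn}(p_{n-1}-p_n)\sum_{\zeta\in Z_n(t)\cap(s+a\mathbb Z)}e^\zeta P'(\zeta)\,dt.$$

The weights $e^\zeta P'(\zeta)$ in this sum are $\asymp1$. Near downward crossings have their phases in one half of $B_n$, and near upward crossings in the other half. These halves are disjoint because $\rho\le a/2$. So, at a given phase, the near crossings all have the same sign, and

$$\kappa_n^{\rm near}\lesssim|v_n-v_n'|+\kappa_n^{\rm far}.$$

Integrate over $B_n$, using $v_n\ge0$, $\int v_n=D_n$ and the Cauchy–Schwarz inequality. Adding the far crossings proves (iii). □

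Consider $K$ consecutive sweeps that start with cost error at most $\varepsilon$. Summing (iii) over their $mK$ steps and applying the Cauchy–Schwarz inequality and Lemma 2, we obtain

$$\sum\ell_n\lesssim\frac\varepsilon\rho+\sqrt{\rho\,mK\sigma(\varepsilon)}\qquad(0<\rho\le a/2).\tag{8}$$

**Theorem 1** *Let the system of Section 2 be $q$-commensurable. For every starting point and every choice of orders, the following hold.*

(i) *For $\varepsilon>0$, the least $k$ with $E_k\le\varepsilon$ satisfies*

$$k\lesssim\sqrt m\,\big(\varepsilon^{-3/4}+(a\varepsilon)^{-1/2}\big).$$

(ii) *For every $k\ge1$, $E_k\lesssim_q\mathcal R(m,k)$.*

(iii) *The sequence $\mathbf x^n$ has finite length in $L^1$. It converges to a solution $\mathbf x^\infty$ of (2), and $\|\mathbf x^{mk}-\mathbf x^\infty\|_1\lesssim_qm^{4/3}k^{-2/3}$.*

*Proof* Fix $\varepsilon>0$ and write $\sigma=\sigma(\varepsilon)$. Let $K$ be the number of sweeps $k$ with $\varepsilon/2<E_k\le E_{k-1}\le\varepsilon$. These sweeps are consecutive, and $K\lesssim m/\varepsilon$ by (6). We claim that

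$$K\lesssim\frac{m\sigma}\varepsilon\qquad\text{and}\qquad K\lesssim\frac{\sqrt{m\sigma}}\varepsilon.\tag{9}$$

We may assume $K\ge1$. For the first bound, take one of these sweeps. Integrate $u_{mk}$ separately over $\bigcup_{n\in S_k}B_n$ and over its complement. Lemma 2 and Lemma 3(i), (ii) give

$$\varepsilon\lesssim m\rho\sigma+(E_{k-1}-E_k)/\rho.$$

Take $\rho=c\varepsilon/(m\sigma)$ with $c$ a small constant. This is at most $a/2$, since $\sigma\ge\varepsilon/a$. The first term on the right is absorbed, so each of the $K$ sweeps lowers the cost by $\gtrsim\varepsilon^2/(m\sigma)$. The total decrease is at most $\varepsilon$, and the first bound follows.

For the second bound, (6) and (8) give

$$K\varepsilon\lesssim\varepsilon/\rho+\sqrt{\rho\,mK\sigma}.$$

Let $A$ be a large constant. If $A/K\le a/2$, the choice $\rho=A/K$ absorbs the first term on the right and gives $K\varepsilon\lesssim\sqrt{m\sigma}$. Otherwise $K\lesssim1/a$. Multiplying this by $K\lesssim m/\varepsilon$ gives $K^2\lesssim m/(a\varepsilon)\le m\sigma/\varepsilon^2$. This proves (9).

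At most $K+1$ indices $k\ge0$ have $E_k\in(\varepsilon/2,\varepsilon]$. For $\varepsilon<E_0$, apply this count at the levels $2\varepsilon,4\varepsilon,\dots$. Since $E_0\lesssim1$, only $\lesssim\log(2+1/\varepsilon)$ levels contribute. Summing the second bound in (9) gives (i).

On these levels $\sigma(\varepsilon)\lesssim_q\sqrt\varepsilon$. Summing either bound in (9) thus shows that the number of indices with $E_k>\varepsilon$ is

$$\lesssim_q\min\{\sqrt m\,\varepsilon^{-3/4},\ m\,\varepsilon^{-1/2}\}.$$

Taking $\varepsilon=E_k/2$, when $E_k>0$, gives (ii).

Finally, let $k\ge m$. Then $E_k\lesssim_q(m/k)^2$ and $\sigma(E_k)\lesssim_qm/k$. Apply (8) to the sweeps $k+1,\dots,2k$, with $\rho=\frac a2m^{2/3}k^{-4/3}$. Their total length is $\lesssim_qm^{4/3}k^{-2/3}$. Summing this over $k,2k,4k,\dots$ proves finite length and the estimate in (iii). For $k<m$ the estimate is trivial, because all distances are at most $|I|$. The cost and the volumes are continuous in $L^1$, so the limit is admissible and optimal. □

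The explicit dependence on $a$ in (i) allows us to treat arbitrary convex discharge curves.

**Corollary 1** *Consider any system of Section 2, and let $0<\varepsilon\le1$. Round the slopes of each $Q_i(t,\cdot)$ up to powers of $q=e^\varepsilon$, keeping its value at $H_{i\min}(t)$. Then $O(\sqrt m/\varepsilon)$ sweeps on the rounded system give a schedule that discharges at most $\mathbf b$ in the original system and costs at most $J^*+O(\varepsilon)$. The constants depend only on $\Psi$ and $I$.*

*Proof* By shifting $b_i$, we may assume $Q_i(t,H_{i\min}(t))=0$. The rounded curves are convex and satisfy $Q_i\le\widetilde Q_i\le qQ_i$. In particular, the rounded problem is feasible, and its admissible schedules use at most $\mathbf b$ in the original system.

Put $y_i=H_{i\min}+(x_i^*-H_{i\min})/q$. By convexity, $\widetilde Q_i(t,y_i)\le\widetilde Q_i(t,x_i^*)/q\le Q_i(t,x_i^*)$. By (1), $J(\mathbf y)\le J^*+O(\varepsilon)$. Releasing unused water only lowers the cost, so the rounded optimum is at most $J^*+O(\varepsilon)$. Now apply Theorem 1(i) with $a=\varepsilon$. □

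The rates in $k$ also persist, without rounding, when each plant has its own efficiencies. Here we discard any plant whose two limits coincide for almost all $t$, so that the attainable volumes form a box with nonempty interior.

**Theorem 2** *In the system of Section 2, let $\Psi$ be quadratic. Let each $Q_i(t,\cdot)$ be piecewise linear, with slopes in a finite set $\Gamma_i$ independent of $t$. For almost every attainable $\mathbf b$, every sequence generated by the algorithm converges to a solution $\mathbf x^\infty$, with*

$$E_k=O(k^{-2}),\qquad\|\mathbf x^{mk}-\mathbf x^\infty\|_1=O(k^{-2/3}).$$

*The constants may depend on the system and on the sequence.*

*Proof* After shifting the demand and normalizing the cost, $\Psi(p)=p^2/2$ and $I\subset(0,\infty)$. We show that a tail of the sequence is generated by a linear system.

*The coordination constants converge.* The optimal value $V(\mathbf b)$ is convex, since it is also the value of the relaxed problem in Proposition 1. Let $\mathbf b$ be an interior point at which $V$ is differentiable; almost every point is such. By (4), the coordination constants of $\mathbf x^*$ are $C_i^*=-\partial_iV(\mathbf b)$. Since $\ell_n\to0$, inequality (5) gives

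$$V(\mathbf b')\ge V(\mathbf b)-\sum_{n\in S_k}C_n\big(b'_{i(n)}-b_{i(n)}\big)-o(1)$$

for every attainable $\mathbf b'$. Vary one volume by $\pm h$, let $k\to\infty$, and then let $h\to0$. This gives $C_n-C^*_{i(n)}\to0$.

*The thermal power converges uniformly.* Put

$$g_n(t)=\Psi(p_n)-\Psi(p^*)+\sum_iC_i^*\big[Q_i(t,x_i^n)-Q_i(t,x_i^*)\big].$$

These functions are uniformly bounded, and (3) for $\mathbf x^*$ gives $g_n\ge\frac12(p_n-p^*)^2$. At step $n$, with $i=i(n)$, we have $(C_i^*/C_n)\,p_n\in C_i^*\partial Q_i(t,x_i^n)$. The computations of Proposition 2, carried out at a fixed $t$, therefore give

$$g_{n-1}-g_n\ge\tfrac12(p_n-p_{n-1})^2-o(1),\qquad g_{mk}\le|I|\sum_{n\in S_k}|p_n-p_{n-1}|+o(1),$$

uniformly in $t$. Hence $g_{mk}+cg_{mk}^2\le g_{m(k-1)}+o(1)$ for some $c>0$. Taking essential suprema and upper limits gives $\|g_{mk}\|_\infty\to0$. The first inequality extends this to all steps, so $\|p_n-p^*\|_\infty\to0$.

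*Reduction to a linear system.* Choose $\eta>0$ so that distinct elements of $\mathcal L=\bigcup_iC_i^*\Gamma_i$ are more than $4\eta$ apart. Let $w(t)$ be the element of $\mathcal L$ within $2\eta$ of $p^*(t)$ if there is one, and let $w(t)=1$ otherwise.

For large $n$ we have $|p_n-p^*|<\eta$, and $|C_n-C_i^*|\gamma<\eta$ for $i=i(n)$ and all $\gamma\in\Gamma_i$. By (3), every linear piece of slope $\gamma$ with $C_i^*\gamma<p^*(t)-2\eta$ then lies to the left of $x_i^n(t)$. Every piece with $C_i^*\gamma>p^*(t)+2\eta$ lies to its right. Thus, from some sweep onwards, $x_i^n(t)$ stays in a fixed interval containing $x_i^*(t)$. This interval is either a point or a piece of slope $w(t)/C_i^*$.

Taking these intervals as the power limits changes neither the later iterates nor the optimal value. Now substitute $\hat x_i=x_i/w$ and $\hat p=p/w$, and use a new time with $d\hat t$ proportional to $w^2dt$. The cost becomes a constant multiple of $\int\hat p^2d\hat t$, and each volume constraint fixes $\int\hat x_i\,d\hat t$. Moreover, $\hat p$ ranges in a compact subinterval of $(0,\infty)$. This is a linear system, and Theorem 1 applies. □

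## 6 Examples

We now show that Theorem 1(ii) is sharp, and that it fails for smooth discharge curves. Both examples carry a slowly damped wave. The constants in the following lemma are absolute, and $\mathrm i$ is the imaginary unit.

**Lemma 4** *There is an integer $d_0\ge3$ with the following property. Let $r,L$ be positive integers with $d=rL\ge d_0$. Let $0<\delta\le1$ and $\omega=e^{2\pi\mathrm i/r}$. Then the equation*

$$1+\delta=\delta\lambda^{-1}+\omega\lambda^{-L}\tag{10}$$

*has a root $\lambda=e^z$ with $z=\frac{2\pi\mathrm i}{r(L+\delta)}+O\big(\frac\delta{d^2L}\big)$, and*

$$e^{-O(\delta/(dL))}\le|\lambda|^d<1,\qquad|1-\lambda^{-1}|=O(1/d),\qquad|1-\lambda^d|\ge\delta/L.\tag{11}$$

*Proof* For small $|z|$, write $\log(1+\delta(1-e^{-z}))=\delta z-f(z)$, where $|f(z)|\le c_1\delta|z|^2$. Put $z_0=2\pi\mathrm i/(r(L+\delta))$. Equation (10) holds if $z=z_0+f(z)/(L+\delta)$. For large $d$, the right side maps the disc $|z-z_0|\le4c_1\delta|z_0|^2/L$ into itself, so it has a fixed point there. This point satisfies

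$$dz=2\pi\mathrm i-\frac{2\pi\mathrm i\,\delta}{L+\delta}+O\Big(\frac\delta{dL}\Big).$$

Since $|1-e^{-2\pi\mathrm i\delta/(L+\delta)}|\ge2\delta/L$, we obtain all of (11) except $|\lambda|<1$. If $|\lambda|\ge1$, the triangle inequality in (10) forces $\lambda=1$, contradicting $\lambda^d\ne1$. □

**Theorem 3** *Let $\Psi$ and $I$ be as in Section 2. For every $m\ge2$ and $k\ge1$ there are a linear system with $m$ plants and piecewise constant data, a starting point and a fixed order for which $E_k\gtrsim\mathcal R(m,k)$.*

*Proof* Take $r\ge d_0$, and let $L,d,\delta,\lambda$ be as in Lemma 4.

*The system.* Divide $[0,1]$ into $d$ *long* periods of equal length, indexed by $\mathbb Z/d$, and $r$ *short* periods, indexed by $\mathbb Z/r$, each $\delta$ times as long. The long periods fill at least half of $[0,1]$.

There are $rd=r^2L$ plants $(j,h)$, with $1\le j\le d$ and $h\in\mathbb Z/r$, treated in order of increasing $j$. Each has $Q(t,x)=x$ and $b=0$. The limits of plant $(j,h)$ are $\pm|I|/(4d)$ on the short period $h$ and on the long period $j+hL$, and zero elsewhere. At most $d$ plants are available at any instant.

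Let $\bar p$ be the midpoint of $I$. With $c>0$ a small constant, put

$$A=c\delta/L,\qquad y_{j,h}=A\operatorname{Re}(\omega^h\lambda^j).$$

The demand is $\bar p+y_{0,h}$ on the short period $h$. It is $\bar p+y_{j,h}$ on the long period $j+hL$, for $-L<j\le0$. Condition (1) holds when $c$ is small. We start from $\mathbf x^0=0$.

*The iterates.* For $j\ge1$, let round $j$ consist of the $r$ steps treating the plants whose first index is $j$ modulo $d$. These steps act on disjoint periods. We claim that round $j$ leaves the thermal power equal to $\bar p+y_{j,h}$ on the short period $h$ and on the long period $j+hL$.

By induction, the previous deviations from $\bar p$ on these periods are $y_{j-1,h}$ and $y_{j-L,h+1}$. By (10), their mean, weighted by the lengths of the periods, is $y_{j,h}$. Equalizing the thermal power is optimal for the plant, provided its limits allow it.

To check the limits, note that the output of plant $(j,h)$ on its short period is then a partial sum of

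$$\sum_{l\ge0}\big(y_{j+ld-1,h}-y_{j+ld,h}\big).$$

By (11), its modulus is at most $2A|1-\lambda^{-1}|/|1-\lambda^d|=O(c/d)$. The output on the long period is $-\delta$ times this sum. So the limits hold for small $c$, and the claim follows.

*The error.* Since $|\lambda|<1$, the thermal power tends uniformly to $\bar p$. Its mean is conserved, and hence equals $\bar p$. Thus $J^*=\Psi(\bar p)$ and $E_k\gtrsim\|p_{mk}-\bar p\|_2^2$. After $k$ sweeps the long periods carry the deviations $y_{j,h}$ with $kd-L<j\le kd$. As $r\ge3$, the mean of $y_{j,h}^2$ over $h$ is $A^2|\lambda|^{2j}/2$. By (11),

$$E_k\gtrsim(\delta/L)^2\qquad\text{whenever }k\le rL^2/\delta.\tag{12}$$

*The parameters.* If $m\ge d_0^2$, choose

$$L=\min\big\{\lceil(k^2/m)^{1/3}\rceil,\ \lfloor m/d_0^2\rfloor\big\},\quad r=\lfloor\sqrt{m/L}\rfloor,\quad\delta=\min\{1,rL^2/k\}.$$

Then $r\ge d_0$ and $r^2L\le m$, and we add idle plants to reach $m$. Estimate (12) applies, and

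$$\frac\delta L\gtrsim\min\Big\{\frac1L,\frac{\sqrt{mL}}k\Big\}\gtrsim\min\Big\{1,\Big(\frac m{k^2}\Big)^{1/3},\frac mk\Big\}=\mathcal R(m,k)^{1/2}.$$

If $2\le m<d_0^2$, use the same construction with $r=1$, $L=2$ and $\delta=1/k$. Here $\lambda=-1/(1+\delta)$ satisfies (10) and (11), and $|y_{j,0}|=A|\lambda|^j$. We obtain $E_k\gtrsim k^{-2}\gtrsim\mathcal R(m,k)$. □

**Theorem 4** *Let $\Psi(p)=p^2/2$ and $I=[1/2,1]$. For all sufficiently large $m$ and all $k\ge m^2$ there are a system of $m$ identical plants with constant limits and a quadratic discharge curve, a starting point and a fixed order for which $E_k\gtrsim m/k$.*

*Proof* Put $R=k/m^2$, $\delta=1/R$ and $A=c\delta/m$, where $c$ is a small constant. Take $\lambda$ from Lemma 4 with $r=1$ and $L=m$. Let $y_n=A\operatorname{Re}\lambda^n$, so that $|y_n|\le2A$ for $n>-m$.

Identify functions that are constant on each half of $[0,1]$ with vectors in $\mathbb R^2$. Write $e_\theta=(\cos(\frac\pi4+\theta),\sin(\frac\pi4+\theta))$, and call $\theta$ the angle of its positive multiples. Each plant has

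$$Q(x)=(x+R/\sqrt2)^2,\qquad b=R^2/2,\qquad|x|\le1/(10m).$$

The schedules $R(e_\theta-e_0)$ with $|\theta|\le2A$ are admissible. Start plant $i$ at $\theta=\theta_{i-m}:=y_{i-m}$, and use the order $1,\dots,m$. Choose the demand so that $p_0=e_{\theta_0}$. Condition (1) holds for small $c$.

Suppose inductively that $p_{n-1}$ has angle $\theta_{n-1}$. Let $\theta_n$ be the angle of $p_{n-1}+Re_{\theta_{n-m}}$. It lies between $\theta_{n-1}$ and $\theta_{n-m}$, so the corresponding schedule is admissible. This schedule makes the thermal power a positive multiple of $e_{\theta_n}$. It therefore satisfies (3) and is the result of step $n$.

From $|p_{n-1}|\sin(\theta_{n-1}-\theta_n)=R\sin(\theta_n-\theta_{n-m})$ we get

$$(1+\delta_n)\theta_n=\delta_n\theta_{n-1}+\theta_{n-m},\qquad\delta_n=\delta\,|p_{n-1}|\,(1+O(A^2)).$$

The vector $W=p_n+R\sum_{n-m<j\le n}e_{\theta_j}$ is independent of $n$. Let $\theta^*$ be its angle. Projection onto $e_{\theta^*}$ gives

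$$|p_n|\cos(\theta_n-\theta^*)=|W|-mR+R\sum_{n-m<j\le n}\big(1-\cos(\theta_j-\theta^*)\big).\tag{13}$$

As $|p_0|=1$ and $mRA^2=cA$, it follows that $|p_n|=1+O(A)$, and so $\delta_n-\delta=O(\delta A)$. By (10), the errors $\eta_n=\theta_n-y_n$ satisfy

$$(1+\delta_n)\eta_n=\delta_n\eta_{n-1}+\eta_{n-m}+(\delta_n-\delta)(y_{n-1}-y_n).$$

The last term is bounded in modulus by some $F=O(\delta A^2/m)$. By induction on $n$, $|\eta_n|\le lF$ throughout the $l$-th sweep. In particular, $|\eta_n|=O(cA)$ on $S_k$.

On the other hand, Lemma 4 gives $z=2\pi\mathrm i/m+O(m^{-2})$ and $|\lambda|^{mk}\gtrsim1$. On $S_k$, the numbers $y_j$ thus sample one full period of a sinusoid of amplitude $\gtrsim A$, up to errors $O(A/m)$. For small $c$ and large $m$, we conclude that $\sum_{j\in S_k}(\theta_j-\theta^*)^2\gtrsim mA^2$.

Placing every plant at $\theta^*$ is admissible and gives a thermal power of norm $|W|-mR$. Comparing with (13), we obtain $E_k\gtrsim RmA^2=c^2m/k$. □

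## 7 Conclusions

For uncoupled fixed-head plants with commensurable efficiencies and time-dependent limits, Theorems 1 and 3 determine the worst-case error of cyclic coordinate descent up to constants depending on $\Psi$, $I$ and $q$:

| Number of sweeps | Order of the cost error |
|---|---|
| $k\le\sqrt m$ | $1$ |
| $\sqrt m\le k\le m^2$ | $(\sqrt m/k)^{4/3}$ |
| $k\ge m^2$ | $(m/k)^2$ |

The upper bounds hold in continuous time and on every mesh, and the schedules converge without any uniqueness assumption. For general convex curves, Theorem 4 and Corollary 1 show that rounding the slopes saves a factor of order at least $\sqrt m$ in the worst-case number of sweeps, when $m$ is large and $m\varepsilon$ is small.

Variable head, hydraulic coupling and bounds on the reservoir levels are not covered. In those models the value of water varies with time, whereas Lemma 3 uses a single coordination constant for each step. It remains open whether order $\sqrt m$ sweeps suffice for a fixed accuracy when reservoir bounds are imposed.
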